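# Quasi-Equiangular Frames Far from Every Optimal Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Equiangular Frames (QEFs) were proposed as flexible approximations of Equiangular Tight Frames (ETFs) and Grassmannian Frames. We show that in high dimension they need not approximate either. For every $\theta>0$ and every large $n$, we construct $2n$ unit vectors in $\mathbb R^n$ whose absolute correlations all lie within a factor $1\pm\theta$ of the Welch bound. The signs of these correlations agree with those of any ETF or Grassmannian Frame of that size only about half of the time. The Restricted Isometry Constants of these frames obey the same bound as for a Gaussian matrix, up to a factor depending on $\theta$. The construction also gives $\pm1$ matrices of order $N$ and norm $(1+o(1))\sqrt N$ that differ from every Hadamard matrix in $(1/2-o(1))N^2$ entries.

## I. Introduction

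ETFs and Grassmannian Frames minimize coherence, which makes them attractive in communications and Compressive Sensing [2], [3]. They are also hard to construct. Shi, Zhang and Wang [1] therefore introduced QEFs, whose correlations may miss the Welch bound by a tolerance $\varepsilon$. They modeled the Gram matrix of a QEF as that of an ETF plus independent noise, and estimated the Restricted Isometry Constant (RIC) in this model. They gave no construction.

Behind this model lies a stability question: if $\varepsilon$ is a small fraction of the Welch bound, must a QEF be near an optimal frame? For a fixed size and $\varepsilon\to0$, compactness says yes. The related Paulsen problem, on nearly tight frames of nearly equal norms, also has a positive answer [4].

In this paper we show that the answer is no when the dimension grows. There are exponentially many QEFs, of arbitrarily small relative tolerance, that are uncorrelated with all optimal frames. They also have the restricted isometry property at linear sparsity.

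The closest earlier work concerns approximate Hadamard matrices. Dong and Rudelson [5] constructed sign matrices of bounded condition number. Alexeev, Jasper and Mixon [6] reached condition number $1+o(1)$ by perturbing an exact Hadamard matrix of nearby order. Ultraflat Littlewood polynomials [7] give circulant examples. We know of no earlier proof that any such matrices are far from all exact ones.

Several ingredients come from elsewhere. Freezing coordinates along a Gaussian walk is due to Lovett and Meka [8], and projecting a Gaussian vector onto a convex body follows Rothvoss [9]. Lemma 4 extends the device behind Steiner ETFs [10]. Lemma 5 is a dimension reduction of the kind studied in [11]. Lemma 7 is a counting tool suggested by the reverse Minkowski theorem [12]. The best published count of Hadamard matrices that we know is in [13].

Section II states the results. Section III constructs the sign matrices, and Section IV turns them into frames. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $|\cdot|$ for Euclidean length. The letter $C$ denotes absolute constants, and subscripts show dependence on parameters.

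## II. QEFs, Optimal Frames and Restricted Isometry Constants

### A. Definitions

**Definition 1** ([1]). Let $\mu_E=\sqrt{(N-n)/(n(N-1))}$ be the Welch bound. A frame $\Phi=[\phi_1,\dots,\phi_N]\in\mathbb R^{n\times N}$ is a QEF with tolerance $\varepsilon$ if
$$\big||\phi_i|^2-1\big|\le\varepsilon,\qquad \big||\langle\phi_i,\phi_j\rangle|-\mu_E\big|\le\varepsilon\quad(i\ne j).$$

An ETF is the case $\varepsilon=0$, $N>n$. A Grassmannian Frame minimizes the coherence $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ among unit norm frames of its size.

A *Seidel matrix* is a symmetric matrix with zero diagonal and $\pm1$ elsewhere. The *sign pattern* $S(\Phi)$ is the Seidel matrix of the signs of the correlations, with $\operatorname{sgn}0=1$. For a symmetric $N\times N$ matrix $M$ with principal submatrices $M_\Lambda$, put
$$\|M\|_*=\max_{\emptyset\ne\Lambda}\frac{\|M_\Lambda\|}{\sqrt{|\Lambda|\log(eN/|\Lambda|)}}.$$
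The RIC of order $k$ is $\delta_k(\Phi)=\max_{|\Lambda|=k}\|(\Phi^T\Phi-I)_\Lambda\|$.

### B. Main results

**Theorem 1.** For every $0<\theta<1/2$ there are $\theta'>0$ and $C_\theta$ such that, for all large $n$ and $N=2n$, there is a unit norm QEF $\Phi\in\mathbb R^{n\times N}$ with tolerance $\theta\mu_E$ and the following properties.

(a) If $\Psi\in\mathbb R^{n\times N}$ has unit columns and coherence at most $(1+\theta')\mu_E$, then
$$|\langle S(\Phi),S(\Psi)\rangle|\le\theta N^2,\qquad \|\Phi-\Psi\|_F^2\ge(2-\sqrt2-\theta)N. \tag{1}$$
Every ETF and every Grassmannian Frame of this size is such a $\Psi$.

(b) The first inequality in (1) also holds whenever $\Psi$ consists of $N$ distinct vectors from a real ETF, in any dimension, with at most $N/\theta$ vectors.

(c) For every $k\le N$, $\ \delta_k(\Phi)\le C_\theta\sqrt{k\log(eN/k)/n}$.

The main step is the following statement about sign matrices.

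**Theorem 2.** For every $\zeta>0$ there are $c>0$ and $C_\zeta$ such that the following holds for all large $N$. Let $\mathcal T$ be any set of at most $e^{cN^2}$ matrices of order $N$ with entries in $[-1,1]$. Then some Seidel matrix $S$ satisfies
$$\|S\|\le(1+\zeta)\sqrt N,\qquad \|S\|_*\le C_\zeta,\qquad |\langle S,M\rangle|\le\zeta N^2\quad(M\in\mathcal T).$$

**Corollary 1.** For every $\theta>0$ and all large $N$, some $\pm1$ matrix of order $N$ and norm at most $(1+\theta)\sqrt N$ differs from every Hadamard matrix of order $N$ in at least $(1/2-\theta)N^2$ entries. Some graph on $N$ vertices, whose Seidel matrix obeys the same norm bound, differs from every strongly regular graph on these vertices in at least $(1/2-\theta)\binom N2$ pairs.

*Remark 1.* The class in (a) is closed under rotations, sign changes and permutations of the vectors, so none of these brings $\Psi$ close to $\Phi$. By (b), changing the size does not help either. Adding each pattern found to $\mathcal T$ and repeating gives $e^{c'N^2}$ such QEFs with pairwise nearly uncorrelated patterns, where $c'=c'(\theta)>0$.

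*Remark 2.* The estimate of [1] gives $\delta_k\approx(k-1)\mu_E$ up to the clique size. By (c), our frames have cliques of size only $O_\theta(\log N)$, and $\delta_k\le1/3$ for $k$ up to a constant multiple of $n$. Our construction is random. For explicit restricted isometries see [14].

## III. The Proof of Theorem 2

We build a random contraction by adding small increments in fresh coordinates. Each increment is a pair of matrices $HY$ and $HY^T$, where $H$ is orthogonal. The difficulty is to make both members of the pair nearly flat, and Lemma 2 does this.

Let $\xi$ be a standard Gaussian vector with law $\gamma$. We use the following known facts.

- **(G1)** A centered real $L$-Lipschitz function $F(\xi)$ satisfies $\mathbb EF^2\le L^2$ and $\mathbb Ee^F\le e^{L^2/2}$. For closed $A$, $\mathbb E\operatorname{dist}(\xi,A)^2\le2\log(1/\gamma(A))$ [15].
- **(G2)** For symmetric convex sets, $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ [16].
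- **(G3)** Let $F(\xi)$ be centered and $L$-Lipschitz with values in a Euclidean space, and let $\xi'$ be standard Gaussian in that space. Then $\mathbb E\psi(F)\le\mathbb E\psi(\frac\pi2L\xi')$ for convex $\psi$. This follows from the Maurey–Pisier inequality [17] and Jensen's inequality.
- **(G4)** For fixed matrices $a_j$ and independent standard Gaussian $m\times m$ matrices $G_j$ [18],
$$\limsup_{m\to\infty}m^{-1/2}\,\mathbb E\Big\|\sum a_j\otimes G_j\Big\|\le C\max\Big(\Big\|\sum a_ja_j^T\Big\|,\Big\|\sum a_j^Ta_j\Big\|\Big)^{1/2}.$$
- **(G5)** If $M$ is random and symmetric, and $\mathbb Ee^{t\,x^TMx}\le e^{\sigma^2t^2/2}$ for all unit $x$ and real $t$, then $\|M\|_*\le C\sigma$ with probability at least $0.9$. This is the usual union bound over nets of sparse vectors.

### A. Projections on a graph of large girth

**Lemma 1.** Let $0<p,q<1$, $p+q>1$ and $\omega>0$. Let $E$ be the edge set of a bipartite graph whose girth is large in terms of $p,q,\omega$. Let $P,Q$ be orthogonal projections on $\mathbb R^E\otimes\mathbb R^s$, with $s\times s$ blocks such that

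- $P_{ef}=0$ unless $e,f$ have the same left end, and $P_{ee}=pI$;
- $Q_{ef}=0$ unless $e,f$ have the same right end, and $Q_{ee}=qI$.

Then the projection $\Pi$ onto $\operatorname{ran}P\cap\operatorname{ran}Q$ satisfies $\Pi_{ee}\preceq(p+q-1+\omega)I$.

*Proof.* Consider an alternating product of $j\ge1$ factors $P-pI$ and $Q-qI$. A nonzero term in its $(e,e)$ block gives a nonbacktracking walk of length $j+1$ that repeats the edge $e$. If the girth is large in terms of $j$, this block therefore vanishes.

These are the defining relations of free independence. Hence the $(e,e)$ block of $(PQP)^j$ is $t_jI$, where $t_j$ is the trace of the same word in free projections of traces $p,q$. The meet of two such projections has trace $p+q-1$ [19], so $t_j\to p+q-1$. Finally, $\Pi\preceq(PQP)^j$. ∎

### B. An increment that is flat on both sides

A matrix acting on block indices is understood to be tensored with the identity.

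**Lemma 2.** Let $\delta$ be a small power of $1/2$. There are integers $\nu,K,T$, orthogonal matrices $U,U'$ of order $\nu K$, and numbers $v_e\in[0,1]$ for $e\le\nu K$, with $\sum v_e\ge(1-4\delta)\nu$ and the following property. For all large $m$ and every $H\in O(m)$ there are random $m\times m$ matrices $Y_e$ such that:

(i) They are produced in $T$ rounds. Given the past, the family produced in one round is an odd $m^{-1/2}$-Lipschitz function of a fresh standard Gaussian vector. Also $\|Y_e\|\le4$, and, given the past, $\mathbb E\langle Y_e,M\rangle^2\le v_e\|M\|_F^2/m$ for every $M$.

(ii) $\sum_e\mathbb E\|Y_e\|_F^2\ge(1-11\delta)\,m\sum_ev_e$.

(iii) Both $U\operatorname{diag}(HY_e^T)U^T$ and $U'\operatorname{diag}(HY_e)U'^T$ are block diagonal with $\nu$ blocks of order $Km$. Their entries are at most $1/(K\sqrt m)$ in modulus.

*Proof.* **Layout.** Let $R$ be a large power of two, and put
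$$\lambda=\frac{1-3\delta}{R},\qquad \eta^2=\frac{\lambda}{\delta+\delta^2},\qquad f_k=\delta+k\lambda\quad(0\le k\le R).$$
Then $f_k+f_{R-k}=1-\delta$. Put $T=R+2R/\delta$, $2^d=R/\delta$ and $K=2^{d+T}$.

Take $\nu$ left *cells* and $\nu$ right cells. Each side is divided into $2R/\delta$ *cohorts* of $\nu_1$ cells. A cell has one *port* for each character of $\{\pm1\}^{d+T}$. The $K_t=2^{d+t-1}$ characters whose last variable is $u_{d+t}$ belong to round $t$.

In round $t=j+k$, with $0\le k\le R$, left cohort $j$ *meets* right cohort $j+2k-R$, if the latter exists. We say that they are at stages $k$ and $R-k$. A cohort has at most one meeting per round, and at stage $k$ it has had at most $k$ earlier meetings.

For each meeting choose a $K_t$-regular bipartite graph between the two cohorts. Take its girth large enough for Lemma 1 with $p=1-f_k$, $q=1-f_{R-k}$ and $\omega=\delta^2$. Such graphs exist [20], and disjoint unions give a common value of $\nu_1$. Use the edges to match the round-$t$ ports of the two cohorts, and set $v_e=\lambda/K_t$ on these edges. Match all remaining ports arbitrarily, left to right, with $v_e=0$ and $Y_e=0$.

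All but a fraction $\delta$ of the left cohorts have $R+1$ meetings. Thus $\sum v_e\ge(1-\delta)R\lambda\nu\ge(1-4\delta)\nu$.

An edge $e$ carries $HY_e^T$ at its left port and $HY_e$ at its right port. If $Z_{a,\chi}$ is the matrix at port $\chi$ of cell $a$, set
$$x_a(u)=\sqrt m\sum_\chi\chi(u)Z_{a,\chi}.$$
Let $U$ and $U'$ send the basis vector $e$ to the normalized character at its left and right port, respectively. The $(u,u')$ block of cell $a$ in (iii) is then $x_a(uu')/(K\sqrt m)$. So (iii) holds if all entries of all $x_a(u)$ stay in $[-1,1]$.

**One meeting.** Before round $t$, the partial sum $x_a$ is a function of $u\in\{\pm1\}^{d+t-1}$. The round adds a term $u_{d+t}z_a(u)$. Put $y_e=\sqrt{K_tm}\,Y_e$. The vector $y=(y_e)$ for this meeting has dimension $D=\nu_1K_tm^2$. The entries $z_a(u)_{ij}$ over the left cells are orthonormal coordinates for $y$, and so are those over the right cells.

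Consider a cell $a$ at stage $k$ and a position $ij$. Call this pair *bad* if $|x_a(u)_{ij}|>1-\delta^2$ for more than $f_kK_t$ values of $u$. In every case choose a set of exactly $f_kK_t$ values of $u$, containing all these values if the pair is not bad. Require $z_a(u)_{ij}=0$ on the chosen set.

The left and right requirements define projections $P$ and $Q$. Characters have modulus one, so $P_{ee}=pI$ and $Q_{ee}=qI$, and Lemma 1 applies with $p+q-1=\delta$.

Let $V$ be the subspace of $\operatorname{ran}P\cap\operatorname{ran}Q$ on which, in addition, $z_a(u)_{ij}=0$ for all $u$ at every bad pair. Let $\Pi_V$ be its projection. Define the symmetric convex set
$$\mathcal P=\{y\in V:\ \text{all }|z_a(u)_{ij}|\le\delta^2,\ \text{all }\|y_e\|\le4\eta\sqrt m\}.$$
Choose $y$ to be the point of $\mathcal P$ nearest to $\eta\xi$, with $\xi$ fresh. The entries of $x_a$ then remain in $[-1,1]$.

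The nearest-point map is odd and 1-Lipschitz. If $w$ is supported on one edge, (G1) and Lemma 1 give
$$\mathbb E\langle y,w\rangle^2\le\eta^2|\Pi_Vw|^2\le\lambda|w|^2. \tag{2}$$
Since $\eta\le1$ for large $R$, this proves (i).

**The mass.** By orthogonality of characters, the average of $x_a(u)_{ij}^2$ over $u$ is the sum, over earlier meetings, of the averages of $z_a(u)_{ij}^2$. Each summand lies in $[0,\delta^4]$ and has conditional mean at most $\lambda$, by (2). Subtracting the conditional means leaves a martingale of variance at most $\delta^4$.

At a bad pair the sum exceeds $f_k(1-\delta^2)^2\ge k\lambda+\delta/2$. By Chebyshev's inequality, a pair is bad with probability at most $4\delta^2$. Counting constraints gives
$$\mathbb E\dim V\ge(\delta-8\delta^2)D.$$

Let $p_0$ be the probability that a standard normal variable exceeds $\delta^2/\eta$ in modulus. The vector $\eta\Pi_V\xi$ satisfies each of the $2D$ entry constraints with probability at least $1-p_0$. It satisfies each of the $D/m^2$ norm constraints with probability at least $1/2$, because the expected norm is at most $2\eta\sqrt m$. By (G2) and (G1),
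$$\mathbb E|y-\eta\Pi_V\xi|^2\le2\eta^2(4p_0+m^{-2})D\le\eta^2\delta^3D$$
for large $R$ and $m$. Hence
$$\mathbb E|y|^2\ge\eta^2\delta D\big(\sqrt{1-8\delta}-\delta\big)^2\ge(1-11\delta)\lambda D.$$
Summing over meetings proves (ii). ∎

### C. A walk among contractions

**Lemma 3.** Let $\delta$ be as above. There are an integer $B$ and numbers $a_{uv}\ge0$, for $u,v\le B$, with $\sum a_{uv}^2\le(1+6\delta)B$ and the following property. For all large $m$ there is a random $B\times B$ array $X$ of $m\times m$ blocks such that:

(i) The entries of block $(u,v)$ are at most $a_{uv}/\sqrt m$ in modulus.

(ii) $\mathbb E(\|X\|-1)_+\le\delta$ and $\mathbb E\|X\|_F^2\ge(1-8\sqrt\delta)Bm$.

(iii) $\mathbb Ee^{\langle X,M\rangle}\le\exp(C_\delta\|M\|_F^2/m)$ for every $M$.

*Proof.* Take the data of Lemma 2. Put $b=2\nu K$, and let $\bar v\ge(1-4\delta)/K$ be the mean of the $v_e$. Fix a step size $h>0$, small in terms of these data. We construct contractions $O_l$ of order $m_l=b^lm$, starting with $O_0=0$.

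**One step.** Write $O_l=H\Theta$, with $H$ orthogonal and $0\preceq\Theta\preceq I$. Set $J=2(I+\Theta)^{-1}$ and $\tau=\operatorname{tr}J/m_l$. Since $2/(1+s)\le2-s^2$ on $[0,1]$,
$$1\le\tau\le2-\|O_l\|_F^2/m_l. \tag{3}$$
Apply Lemma 2 to $H$. In the following $2\times2$ block matrices, $\Theta$ and $J$ act on both blocks. Put
$$\mathcal Y_e=\tau^{-1/2}\begin{pmatrix}0&Y_e\\-Y_e^T&0\end{pmatrix},\qquad \mathcal N_e=\mathcal Y_e^TJ\mathcal Y_e.$$
Let $\bar{\mathcal N}_e$ be the mean of $\mathcal N_e$ given everything before the round of $e$. Diagonalizing $J$ and using Lemma 2(i) gives $\bar{\mathcal N}_e\preceq v_eI$. Define
$$\mathcal D_e=h\mathcal Y_e+\tfrac{h^2}2(\bar{\mathcal N}_e-v_e\Theta),\qquad F_e=J-\tfrac12J\mathcal D_eJ,\qquad T_e=2F_e^{-1}-I.$$

Since $J(I-\Theta)=2(J-I)$, the symmetric part of $F_e$ is at least
$$J-\tfrac{h^2v_e}4J^2(I-\Theta)=I+(J-I)\big(I-\tfrac{h^2v_e}2J\big)\succeq I.$$
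Thus $|(2I-F_e)x|\le|F_ex|$ for all $x$, so $T_e$ is a contraction. Expanding the inverse gives
$$T_e=(1-h^2v_e/2)\Theta+h\mathcal Y_e-\tfrac{h^2}2(\mathcal N_e-\bar{\mathcal N}_e)+O(h^3) \tag{4}$$
in operator norm.

Form the direct sum of the matrices $(I_2\otimes H)T_e$, and regroup it as a $2\times2$ array of block diagonal matrices. Multiply on the left by $\operatorname{diag}(U',U)$ and on the right by $\operatorname{diag}(U,U')^T$. Call the resulting contraction $O_{l+1}$. By (4),
$$O_{l+1}=A\otimes O_l+hZ_l+h^2W_l+O(h^3). \tag{5}$$
Here $W_l$ comes from the terms $\mathcal N_e-\bar{\mathcal N}_e$, and
$$A=\operatorname{diag}(U'\Delta U^T,\,U\Delta U'^T),\qquad \Delta=\operatorname{diag}(1-h^2v_e/2).$$
So $A$ is a deterministic contraction. The matrix $Z_l$ has zero diagonal blocks, and its other two blocks are $\pm\tau^{-1/2}$ times the matrices in Lemma 2(iii).

**Growth of the mass.** Let $s_l=\mathbb E\|O_l\|_F^2/m_l$. By (3), (4), Lemma 2(ii) and Jensen's inequality,
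$$s_{l+1}\ge s_l+h^2\bar v\Big(\frac{1-11\delta}{2-s_l}-s_l\Big)-Ch^3\ge s_l+h^2\bar v\Big(\frac{(1-s_l)^2}2-12\delta\Big).$$
While $s_l\le1-6\sqrt\delta$, it grows by at least $h^2\bar v\delta$ per step. It never falls by more than $\sqrt\delta$ in one step. Hence $s_L\ge1-7\sqrt\delta$ for $L=\lceil1/(h^2\bar v\delta)\rceil$.

**The flat part.** Define $X_0=0$ and $X_{l+1}=A\otimes X_l+hZ_l$. Take $X=X_L$ and $B=b^L$.

The two summands in this recursion have disjoint supports. So Lemma 2(iii) gives deterministic entry bounds as in (i). Let $\sigma_l$ be their sum of squares at level $l$, divided by $b^l$. Then
$$\sigma_{l+1}=\frac{\|A\|_F^2}{b}\sigma_l+\frac{h^2}K,\qquad \frac{\|A\|_F^2}b\le1-h^2\bar v(1-h^2/4).$$
Therefore $\sigma_L\le1+6\delta$, which proves (i).

The matrix $X$ is a sum of boundedly many martingale differences. Each is conditionally an odd $C_\delta m^{-1/2}$-Lipschitz function of a Gaussian vector. So (G1) proves (iii).

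**The error.** Iterating (5) gives
$$O_L-X=h^2\sum_{l<L}A^{\otimes(L-1-l)}\otimes W_l+O(Lh^3).$$
Each $W_l$ is a sum of $T$ martingale differences. They are conditionally $Cm_l^{-1/2}$-Lipschitz, since $\|Y_e\|\le4$.

Apply (G3) to these differences in reverse order. This bounds the expected norm of the sum by that of the same sum with $W_l$ replaced by $C\sqrt{Tb}\,G_l/\sqrt{m_{l+1}}$, where the $G_l$ are independent standard Gaussian matrices of order $m_{l+1}$. Split each $G_l$ into $m\times m$ blocks and apply (G4). Before the factor $C\sqrt{Tb}$, both coefficient sums have norm at most $L$, because $\|A\|\le1$. For large $m$ we get
$$\mathbb E\|O_L-X\|\le Ch^2\sqrt{TbL}+CLh^3.$$
This is at most $\delta$ when $h$ is small. Together with $\|O_L\|\le1$ and the bound on $s_L$, it proves (ii). ∎

### D. Equalizing the entries and rounding

**Lemma 4.** For the array $X$ of Lemma 3 there are an integer $B'$ and a linear map $X\mapsto\tilde X$, acting only on block indices and independent of $m$, with the following properties. The matrix $\tilde X$ is symmetric of order $N_1=B'm$, with zero diagonal and entries at most $(1+C\delta)/\sqrt{N_1}$ in modulus. Moreover,
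$$\|\tilde X\|=\|X\|,\qquad \|\tilde X\|_F^2/N_1\ge(1-\delta)\|X\|_F^2/(Bm).$$

*Proof.* Start with $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Regard its $2B$ block indices as vertices, with an edge $uv$ whenever the corresponding bound $a_{uv}$ is positive.

We first equalize these bounds. For each set $\Lambda$ that is a single vertex or an edge, take a normalized Hadamard matrix $H_\Lambda$ of order $r_\Lambda$. Let $Q_u$ be the tensor product over all $\Lambda$, with factor $H_\Lambda$ if $u\in\Lambda$ and the identity otherwise. Put $\pi_u=\prod_{\Lambda\ni u}r_\Lambda$. For an edge $uv$, every nonzero entry of the orthogonal matrix $Q_uQ_v^T$ has modulus $r_{uv}/\sqrt{\pi_u\pi_v}$.

Ratios of consecutive Hadamard orders tend to one, by Paley's construction and the prime number theorem in progressions. So we can make all $a_{uv}r_{uv}$ nearly equal, and then choose the $r_{\{u\}}$ to make all $\pi_u$ nearly equal.

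Tensor the array with the identity and conjugate by $\bigoplus Q_u$. The new array is supported on a graph $\Gamma$, and all its edge bounds lie in $[(1-\delta)\alpha,\alpha]$ for some $\alpha$. The sum of squared bounds per vertex is unchanged. So the average degree $\bar d$ of $\Gamma$ satisfies $\bar d\alpha^2\le1+C\delta$.

Next we pack copies of $\Gamma$. Let $r$ be a large Hadamard order and $n'=\lceil r\bar d\rceil$. Form a hypergraph whose points are the pairs in $[n']$ and the *slots* in $[n']\times[r]$. A hyperedge consists of the edges of an embedded copy of $\Gamma$ in $[n']$, together with one slot at each of its vertices.

By the choice of $n'$, pairs and slots have asymptotically equal degrees. Codegrees are smaller by a factor $O_\Gamma(1/r)$. A uniform hypergraph with these two properties has a matching covering all but $o(1)$ of its points [21]. So some matching covers at least a fraction $1-\delta$ of the slots.

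Place a copy of the array on the slots of each hyperedge in the matching. This is a direct sum of copies, padded with zeros. Now conjugate the $r$ slots at each $i\in[n']$ by a normalized Hadamard matrix. Before conjugation there is at most one nonzero $m\times m$ block between the slots of $i$ and $j\ne i$, and none for $j=i$. The resulting entries are thus at most $\alpha/(r\sqrt m)\le(1+C\delta)/\sqrt{n'rm}$. Take $B'=n'r$. ∎

*Proof of Theorem 2.* Put $\hat X=\sqrt{N_1}\tilde X/(1+C\delta)$, so that its entries lie in $[-1,1]$. Given $\hat X$, choose a Seidel matrix $S_1$ with independent entries above the diagonal and mean $\hat X$. By Lemma 3(iii) and Hoeffding's lemma,
$$\mathbb Ee^{\langle S_1,M\rangle}\le e^{C_\delta\|M\|_F^2}. \tag{6}$$

Lemma 3(ii) gives $\mathbb E\sum_{i,j}(1-\hat X_{ij}^2)\le C\sqrt\delta N_1^2$. Put $\omega=C\delta^{1/4}$. By Markov's inequality, with probability at least $0.8$ we have $\|\hat X\|\le(1+10\delta)\sqrt{N_1}$, and all but $\omega N_1$ rows satisfy
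$$\sum_j(1-\hat X_{ij}^2)\le\omega N_1.$$
Take the least $m$ with $(1-\omega)N_1\ge N$. Choose a set $\Lambda$ of $N$ such rows, depending only on $\hat X$, and let $S=(S_1)_\Lambda$.

Latała's inequality [22] bounds the expected norm of a matrix with independent centered entries $\epsilon_{ij}$ by a constant times
$$\max_i\Big(\sum_j\mathbb E\epsilon_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\epsilon_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\epsilon_{ij}^4\Big)^{1/4}.$$
Apply it to the upper triangle of $S-\hat X_\Lambda$. With conditional probability at least $0.9$ we get $\|S-\hat X_\Lambda\|\le C\omega^{1/4}\sqrt N$. For small $\delta$ this gives $\|S\|\le(1+\zeta)\sqrt N$.

By (6) and (G5), $\|S\|_*\le C_\delta$ outside an event of probability $0.1$. For each fixed $\Lambda$ and $M\in\mathcal T$, (6) also gives
$$\mathbb P\big(|\langle(S_1)_\Lambda,M\rangle|>\zeta N^2\big)\le2e^{-\zeta^2N^2/(4C_\delta)}.$$
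A union bound over all $2^{N_1}$ sets $\Lambda$ and all $M$ finishes the proof, with $c=\zeta^2/(8C_\delta)$. ∎

## IV. The Proof of Theorem 1

### A. From a sign matrix to a QEF

**Lemma 5.** Let $s\le N$, and let $W\in\mathbb R^{s\times N}$ have columns $w_i$ with $|w_i|^2\le\rho$. There is a symmetric $\Gamma$ with $\|\Gamma\|\le1$ and at least $s/4$ eigenvalues equal to $-1$, such that
$$\max_{i,j}|w_i^T\Gamma w_j|\le h:=C_1\rho\sqrt{\log(2N/s)/s},\qquad \|W^T\Gamma W\|_*\le C\|W\|^2/\sqrt s.$$
Here $C_1$ is an absolute constant.

*Proof.* Run a Brownian motion $\Gamma_t$ from $0$ in the symmetric matrices, subject to $\|\Gamma_t\|\le1$ and $|w_i^T\Gamma_tw_j|\le h$. Whenever a new constraint becomes tight, restrict future increments to a smaller subspace $L_t$. This subspace consists of the matrices that vanish on the $\pm1$ eigenspaces of $\Gamma_t$ and preserve all tight entry constraints.

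The subspaces decrease, so $t\,\mathbb E\dim L_t\le\mathbb E\|\Gamma_t\|_F^2\le s$. At $t=160/s$ we thus have $\dim L_t<s^2/16$ with probability at least $0.9$.

Each $w_i^T\Gamma_tw_j$ is a martingale with quadratic variation at most $t\rho^2$. It reaches $\pm h$ with probability at most $2e^{-h^2/(2t\rho^2)}\le s^2/(160N^2)$ if $C_1$ is large. So, with probability at least $0.9$, at most $s^2/16$ entry constraints are tight. The bound on $\|W^T\Gamma_tW\|_*$ holds with probability at least $0.9$ by (G5).

Suppose all three events occur, and let $f$ be the number of eigenvalues in $(-1,1)$. Then $f^2/2-s^2/16\le\dim L_t<s^2/16$, so $f<s/2$. One of $\pm\Gamma_t$ has the required properties. ∎

**Lemma 6.** For every $\theta>0$ and all sufficiently small $\zeta>0$, the following holds for large $N=2n$. Every Seidel matrix $S$ with $\|S\|\le(1+\zeta)\sqrt N$ is the sign pattern of a unit norm QEF $\Phi\in\mathbb R^{n\times N}$ with tolerance $\theta\mu_E$, such that
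$$\|\Phi^T\Phi-I\|_*\le C_\zeta(1+\|S\|_*)/\sqrt N.$$

*Proof.* The matrix $G=I+S/((1+\zeta)\sqrt N)$ has eigenvalues $\lambda_i\in[0,2]$. They satisfy $\sum\lambda_i=N$ and $\sum\lambda_i(2-\lambda_i)\le3\zeta N$. Put $\rho=\sqrt\zeta$. The number of eigenvalues above $\rho$ is at most
$$\sum_i\Big(\frac{\lambda_i}2+\frac{\lambda_i(2-\lambda_i)}{2\rho}\Big)\le n+2\rho N.$$

The remaining spectral part of $G$ is a Gram matrix $W^TW$ with squared column norms at most $\rho$. Use Lemma 5 to replace it by $W^T(I+\Gamma)W$, which lowers the ambient dimension by at least a quarter. Repeat until that dimension is at most $\rho N$.

For large $N$ the squared column norms stay below $2\rho$. The entry errors sum to at most
$$C\sqrt{\rho\log(2/\rho)/N}. \tag{7}$$
We now have a Gram matrix of vectors in dimension $\lfloor n+3\rho N\rfloor$.

Choose a random subspace of dimension $s=\lceil12\rho N\rceil$. By concentration on the sphere, with high probability all these vectors have squared projection at most $C\rho$ onto it. Apply Lemma 5 to the projections, and extend $\Gamma$ by zero. This lowers the rank to at most $n$, with another error of size (7).

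The diagonal is now $1+O(N^{-1/2})$. Normalize the vectors, and perturb them arbitrarily slightly so that they span $\mathbb R^n$. Since $\mu_E=(N-1)^{-1/2}$, the tolerance and sign claims follow from (7) for small $\zeta$.

There were $O_\zeta(1)$ applications of Lemma 5. Each had $s\ge\rho N$ and at most doubled the norm of the Gram matrix. Adding their $\|\cdot\|_*$ bounds proves the last claim. ∎

### B. There are few optimal sign patterns

**Lemma 7.** For every $\tau>0$ there is $\beta>0$ such that, for all large $N$ and all real $N\times N$ matrices $B,\Gamma$, at most $e^{\tau N^2}$ matrices $A\in\{0,\pm1\}^{N\times N}$ satisfy
$$\|(A+B)(A+B)^T-\Gamma\|\le\beta N.$$

*Proof.* It suffices to obtain $e^{C\tau N^2}$ for $\tau<1$. Let $x_k$ be the rows of $A+B$, and put
$$Q_k=I+\frac1{\beta^2N}\sum_{i\le k}x_ix_i^T,\qquad Z_k=\sum_{z\in\mathbb Z^N}e^{-\tau z^TQ_kz}.$$
Then $1\le Z_N\le\dots\le Z_0\le(3/\sqrt\tau)^N$. With $p=(\tau/9)^{1/(2\tau)}$, we therefore have $Z_k\ge pZ_{k-1}$ for all but $\tau N$ indices.

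The exceptional indices and rows have at most $2^N3^{\tau N^2}$ choices. It remains to fix the first $k-1$ rows and show that the set $\mathcal R$ of possible $x_k$ with $Z_k\ge pZ_{k-1}$ has size at most $e^{C\tau N}$.

Write $Q=Q_{k-1}$. Every $w\in\mathcal R-\mathcal R$ is an integer vector with $|w|^2\le4N$. The Gram condition gives $w^TQw\le8N$.

Let $\nu(z)=e^{-\tau z^TQz}/Z_{k-1}$ on $\mathbb Z^N$, and let $f(y)=\sum_z\nu(z)e^{i\langle z,y\rangle}$. Poisson summation gives $e^{-|y|^2/(4\tau)}\le f(y)\le1$. The inequality of Regev and Stephens-Davidowitz [23] states that $f(y)^2f(y')^2\le f(y+y')f(y-y')$. So the even function $\varphi=-\log f$ satisfies
$$0\le\varphi(y)\le|y|^2/(4\tau),\qquad\varphi(y+y')\le2\varphi(y)+2\varphi(y'). \tag{8}$$

**A body on which $f$ is large.** Let $g$ be standard normal and $\sigma=\sqrt{2\tau/N}/\beta$. For $x\in\mathcal R$ we have $\mathbb Ef(g\sigma x)=Z_k/Z_{k-1}\ge p$. The event $|g|\notin[p/4,2/\sqrt p]$ has probability at most $p/2$.

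By averaging, there are $s\in[p\sigma/4,2\sigma/\sqrt p]$ and $\mathcal R_1\subset\mathcal R$, with $|\mathcal R_1|\ge p|\mathcal R|/4$, such that $f(sx)\ge p/4$ on $\mathcal R_1$. By (8), $\varphi(sw)\le4\log(4/p)$ on $\mathcal R_1-\mathcal R_1$.

Let $K$ be the sum of $\tau^{-3}\operatorname{conv}(\mathcal R_1-\mathcal R_1)$ and the unit ball. Choose a power of two $j\in[\tau^{-3}/s,2\tau^{-3}/s)$. By sampling from a convex combination, each $y\in K$ can be written as
$$y=s(w_1+\dots+w_j)+y',\qquad w_i\in\mathcal R_1-\mathcal R_1,\quad|y'|\le2s\sqrt{jN}+1.$$
Repeated use of (8) yields
$$\varphi(y)\le8j^2\log(4/p)+O_{\tau,\beta}(\sqrt N).$$
Here $j^2\le32\tau^{-7}p^{-2}\beta^2N$. For small $\beta$ and large $N$, it follows that $f\ge e^{-\tau N}$ on $K$.

**Duality.** Pisier's theorem [24, Ch. 7] gives an ellipsoid $\mathcal E$ with the following property. For every $t\ge1$, it is covered by $e^{CN/t}$ translates of $tK$, and its polar $\mathcal E^\circ$ is covered by $e^{CN/t}$ translates of $tK^\circ$. Take $t=1/\tau$, and write $\mathcal E$ as the image of the unit ball under a linear map $L$.

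The Gaussian vector $y=\tau L\xi/\sqrt{2N}$ lies in $\tau\mathcal E$ with probability at least $1/2$. A centered symmetric convex set has at least the Gaussian measure of any of its translates, so $\mathbb P(y\in K)\ge e^{-C\tau N}$. As $f\ge0$, we obtain
$$\sum_z\nu(z)e^{-\tau^2|L^Tz|^2/(4N)}=\mathbb Ef(y)\ge e^{-C\tau N}.$$
Consequently $\nu(C\tau^{-1/2}N\mathcal E^\circ)\ge e^{-C\tau N}$. By the second covering, some set $X\subset\mathbb Z^N$ inside a translate of $C\tau^{-3/2}NK^\circ$ has $\nu(X)\ge e^{-C\tau N}$. Thus
$$|\langle z-z',w\rangle|\le C_2\tau^{3/2}N\qquad(z,z'\in X,\ w\in\mathcal R_1-\mathcal R_1) \tag{9}$$
for an absolute constant $C_2$.

**Packing.** Take a maximal $\mathcal R_2\subset\mathcal R_1$ whose squared mutual distances exceed $C_2\tau^{3/2}N$, and fix $x_0\in\mathcal R_2$. By (9), the sets $w+X$ with $w\in\mathcal R_2-x_0$ are disjoint. So are the sets $w-X$. By convexity of the exponential,
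$$\nu(w+X)+\nu(w-X)\ge2e^{-\tau w^TQw}\nu(X)\ge2e^{-C\tau N}.$$
Summing over $w$ gives $|\mathcal R_2|\le e^{C\tau N}$. Every point of $\mathcal R_1$ differs from some point of $\mathcal R_2$ in at most $C_2\tau^{3/2}N$ coordinates. Hence $|\mathcal R_1|\le e^{C\tau N}$, and the same bound holds for $\mathcal R$ with a larger $C$. ∎

### C. Completion of the proof

Given $\theta$, put $\theta_1=\theta/100$. Choose $\zeta\le\theta_1$ as in Lemma 6 for $\theta_1$, and take $c$ from Theorem 2. Fix $\tau=c\theta^2/10$, where we may assume $c\le1$, and take $\beta\le1$ from Lemma 7. Let $\mathcal T$ consist of the sign patterns of all $\Psi$ in (a) and (b). We bound its size.

For (a), let $G'=\Psi^T\Psi$ and $S'=S(\Psi)$. Let $P$ be a rank $n$ projection whose range contains that of $G'$. Then
$$\|G'-2P\|_F^2=\|G'\|_F^2-2N\le3\theta'N.$$
In particular, $\sum_{i\ne j}G_{ij}'^2\ge N$. Using $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we also get
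$$\|G'-I-(1+\theta')\mu_ES'\|_F^2\le3\theta'N. \tag{10}$$
So $S'$ is within Frobenius distance $C\sqrt{\theta'}N$ of $\sqrt N(2P-I)$, and $2P-I$ is orthogonal.

By the dual Sudakov inequality [25], a Frobenius ball of radius $r$ in $\mathbb R^{N\times N}$ is covered by $e^{CNr^2/r_1^2}$ operator norm balls of radius $r_1$. Take $r=C\sqrt{\theta'}N$ and $r_1=\beta\sqrt N/3$. Each $S'$ then satisfies
$$\|(S'-B)(S'-B)^T-NI\|\le\beta N$$
for one of $e^{C\theta'N^2/\beta^2}$ fixed centers $B$. Choose $\theta'\le\theta_1^2$ small enough. By Lemma 7, there are at most $e^{2\tau N^2}$ patterns in (a).

For (b), the sign pattern of an ETF with $N'$ vectors satisfies $S'^2=aS'+(N'-1)I$, where $a$ depends only on $N'$ and the dimension. Thus $(S'-aI/2)^2$ is prescribed, and Lemma 7 applies. Summing over sizes, dimensions and choices of $N$ vectors gives at most $e^{2\tau N^2/\theta^2}$ patterns.

So $|\mathcal T|\le e^{cN^2/2}$ for large $N$. Apply Theorem 2 and then Lemma 6 to obtain $\Phi$. This proves (b), (c) and the first inequality in (1).

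For the second inequality, let $G=\Phi^T\Phi$. The tolerance of $\Phi$, (10) and the bound on $\langle S(\Phi),S'\rangle$ give $\langle G,G'\rangle\le(1+10\theta_1)N$. Therefore
$$\langle\Phi,\Psi\rangle\le\sqrt n\,\|\Phi\Psi^T\|_F=\sqrt{n\langle G,G'\rangle}\le(1+5\theta_1)N/\sqrt2,$$
which implies the claim.

Finally, the same construction with $\theta'$ in place of $\theta$ gives a unit norm frame of coherence at most $(1+\theta')\mu_E$ for large $n$. Every Grassmannian Frame of this size therefore belongs to the class in (a). ∎

*Proof of Corollary 1.* Hadamard matrices have a prescribed Gram matrix. The adjacency matrix $A$ of a strongly regular graph with parameters $(N,k,\lambda,\mu)$ has $(A-\frac{\lambda-\mu}2I)^2$ prescribed, and there are at most $N^3$ parameter sets. By Lemma 7, both families have size $e^{o(N^2)}$. Put the Hadamard matrices and the Seidel matrices of these graphs in $\mathcal T$, and apply Theorem 2. The matrix $S+I$ and the graph of $S$ have the stated properties. ∎

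## V. Conclusion

At redundancy two, being nearly equiangular at the Welch bound does not force a real frame to be near any ETF or Grassmannian Frame, however small the fixed relative tolerance. QEFs form a much larger class than the perturbations of optimal frames, and this class contains frames with the restricted isometry property at linear sparsity.

The dimensions required by our proof are far too large for simulation. It remains open whether the same conclusion holds at every redundancy, and whether it holds when $\varepsilon/\mu_E$ is a negative power of $N$.
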